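\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{{\sc Assumption}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\T}{\top}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\allowdisplaybreaks

\title{A Short Proof of the Empirical Likelihood Limit Theorem\\ for Open-Set Label Shift Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Liu, Liu, Tian, Li and Qin (2025) on open-set label shift under a density ratio model. It gives a normal limit for the maximum empirical likelihood estimator, chi-square limits for the likelihood ratios of the class proportions, and Gaussian limits for the estimated distribution functions. Such results are usually obtained by expanding a saddle point in the parameter and a Lagrange multiplier. We give a short proof in which no multiplier is estimated. The empirical likelihood lies below an ordinary conditional likelihood and touches it at its stationary points. This yields the rate of convergence and two explicit estimating equations, from which the three limits follow. Under the original hypotheses, the proof covers maximization over a fixed neighborhood of the true value. We extend it to the whole parameter space under identifiability conditions that are automatic when the feature vector has a density, and we show by example that the unrestricted statement is false without some such condition.
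\end{abstract}

\section{Introduction}

\subsection{Open-Set Label Shift Problem}

Let $X$ be a covariate vector with class label $Y\in\{0,\dots,K\}$, and let $f_k$ and $F_k$ be the density and distribution function of $X$ in class $k$. In open-set label shift \citep{garg}, class $K$ is never seen in training. The data are $K+1$ independent random samples: a training sample of fixed size $n_k$ from $f_k$ for each $k<K$, and an unlabeled test sample of size $m$ from $\sum_{k=0}^K\pi_kf_k$. The unknown proportions $\pi_k$ are the main target.

\citet{liu} link the $f_k$ by a density ratio model (DRM) and fit it by empirical likelihood (EL). Their Theorem~1 gives the limit laws of the maximum EL estimator (MELE), of the EL ratio for each $\pi_k$, and of the estimator of each $F_k$. Our aim is a simpler proof of that theorem.

\subsection{Challenges and Related Work}

Two features complicate the analysis. The profile EL involves a Lagrange multiplier that is defined only implicitly. Also, the sample sizes are fixed, so it is not evident that the variance of the score equals the information. Earlier arguments fall into two groups.

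The first group treats the parameter and the multiplier jointly; see \citet{qin99}, \citet{yuan}, \citet{tian} and \citet{zhang26}. One shows that both are within $O_p(N^{-1/2})$ of their limits, where $N$ is the total sample size, often by referring to the local argument of \citet{ql}. One then expands the saddle-point equations, computes the covariance of the joint score block by block, and simplifies a sandwich matrix. The likelihood ratio needs a further expansion under the null constraint. The proof of \citet{liu} is in a supplement that we have not seen. The form of their covariance matrix points to this route, and our comparison is with the route itself.

The second group uses the conditional likelihood of the sample labels given the covariates. Examples are \citet{pp} for case-control studies, \citet{li} for the present design with $K=1$, and \citet{glv} for biased sampling. \citet{imbens} combines the conditional score with moment equations for the sample fractions. For exponential tilt mixtures, \citet{zou} and \citet{qz} factor the EL into a conditional and a marginal part. Closest to our work is \citet[Propositions~1 and~2]{zt}. For two known classes and no novel class, they show that the conditional likelihood and the profile EL have the same maximizers, and they compare the population versions of the two. These ideas are the basis of our Lemma~\ref{lem:factor}. Equality of maximizers does not by itself give the limit of the EL ratio, because the two likelihoods are different functions.

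\subsection{Our Contributions and Overview}

We show that the second approach gives the entire theorem with little computation.
\begin{enumerate}
\item One inequality gives the $N^{-1/2}$ rate for both the unrestricted and the restricted MELE. No existence or rate result for a multiplier is needed.
\item One orthogonality relation replaces the block computation of the score covariance and the simplification of the sandwich matrix.
\item We settle the meaning of the maximum. The hypotheses of \citet{liu} suffice on a fixed neighborhood of the true value but do not imply global identifiability. We give conditions under which the theorem holds on the whole, possibly unbounded, parameter space.
\end{enumerate}

Section~\ref{sec:model} sets out the model and the counterexample. Section~\ref{sec:el} states three lemmas and the theorems, and Section~\ref{sec:disc} comments on their scope. The Appendix records the covariance matrix and the regularity conditions. Complete proofs follow it as supplementary material. They use no result of \citet{liu}.

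\section{Density Ratio Model and Identifiability}\label{sec:model}

Let $\phi(x)\in\R^q$ be a known feature vector and put $\phi_e=(1,\phi^\T)^\T$. The DRM \citep{anderson} leaves $f_0$ unspecified and requires
\[
f_k=S_kf_0,\qquad S_k(x)=\exp\{\gamma_k^\T\phi_e(x)\},\qquad \gamma_k=(\alpha_k,\beta_k^\T)^\T,\qquad \gamma_0=0 .
\]
Write $\gamma=(\gamma_1^\T,\dots,\gamma_K^\T)^\T$, $\pi=(\pi_1,\dots,\pi_K)^\T$, $\pi_0=1-\sum_{k\ge1}\pi_k$ and $\theta=(\gamma^\T,\pi^\T)^\T$. The parameter space $\Theta$ is any set of such vectors with $\pi_0,\dots,\pi_K\ge0$. A superscript $o$ denotes evaluation at the true value $\theta^o$, and $\e_0$ is expectation under $f_0$. The next two assumptions are those of \citet{liu}.

\begin{assumption}\label{a1}
With $N=m+\sum_{k<K}n_k$, the fractions $c_k=n_k/N$, $k<K$, and $c=m/N$ are fixed numbers in $(0,1)$.
\end{assumption}

\begin{assumption}\label{a2}
(i) The vectors $0,\beta_1^o,\dots,\beta_K^o$ are distinct. (ii) $\pi_K^o>0$. (iii) The matrix $\e_0(\phi_e\phi_e^\T)$ exists and is positive definite.
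\end{assumption}

Call the test sample ``sample $K$'', set $c_K=c$, and define
\[
w_s=S_s\quad(0\le s<K),\qquad w_K=\sum_{k=0}^K\pi_kS_k .
\]
Then sample $s$ has size $Nc_s$ and density $w_s^of_0$. We write the pooled data as $(z_i,x_i)$, $i=1,\dots,N$, where $z_i$ is the number of the sample containing $x_i$.

Lemma~1 of \citet{liu} asserts that $\theta$ is identifiable under these assumptions. For general $\phi$ this fails, even with their Conditions C1--C3, which are listed in the Appendix.

\begin{proposition}\label{prop:ex}
Let $K=1$, let $f_0$ be uniform on $(0,1)$, and let $\phi(x)=(\log x,\log(1+x))^\T$. The two specifications
\[
\pi_1=\tfrac14,\quad f_1(x)=2x\qquad\text{and}\qquad \pi_1=\tfrac34,\quad f_1(x)=\tfrac23(1+x)
\]
give the same distribution of the data. Both satisfy Assumption~\ref{a2} and Conditions C1--C3 with $\Theta=\R^3\times[0,1]$.
\end{proposition}

No estimator is consistent at both points. A limit theorem under these hypotheses alone must therefore concern the maximizer near $\theta^o$, as in \citet{qin99}. Theorem~\ref{thm:main} treats that maximizer, and Theorem~\ref{thm:global} gives conditions under which it is the global one.

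\section{Maximum Empirical Likelihood Method}\label{sec:el}

\subsection{Empirical Likelihood}

EL replaces $F_0$ by a distribution with mass $p_i$ at $x_i$. Apart from an additive constant, the profile log-EL of \citet{liu} is
\begin{equation}\label{eq:el}
\ell(\theta)=\max\Big\{\sum_{i}\log\{Nc_{z_i}p_iw_{z_i}(x_i)\}:\ p_i\ge0,\ \sum_ip_iS_k(x_i)=1,\ k=0,\dots,K\Big\},
\end{equation}
with $\max\emptyset=-\infty$. The MELE $\hat\theta$ maximizes $\ell$, and $\hat p_i$ are the corresponding masses. Let $\hat\theta_k$ maximize $\ell$ subject to $\pi_k=\pi_k^o$. The other statistics of interest are
\[
R_{N,k}(\pi_k^o)=2\{\ell(\hat\theta)-\ell(\hat\theta_k)\},\qquad
\hat F_k(t)=\sum_i\hat p_iS_k(x_i;\hat\theta)I(x_i\le t).
\]

\subsection{Conditional Likelihood}

Define
\[
A=\sum_{s=0}^Kc_sw_s,\qquad \rho_s=\frac{c_sw_s}{A},\qquad g=(\rho_1-c_1,\dots,\rho_K-c_K)^\T .
\]
Under the model, $\rho_s(x;\theta)$ is the probability that a pooled observation equal to $x$ came from sample $s$. In particular $\|g\|\le2$. Let $\bar g(\theta)$ and $\hat V(\theta)$ be the mean and the covariance matrix, with divisor $N$, of the vectors $g(x_i;\theta)$. The conditional and marginal log-likelihoods are
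\begin{align*}
L(\theta)&=\sum_i\log\rho_{z_i}(x_i;\theta),\\
M(\theta)&=\max\Big\{\sum_i\log(Nr_i):\ r_i\ge0,\ \sum_ir_i=1,\ \sum_ir_ig(x_i;\theta)=0\Big\}.
\end{align*}
The following two lemmas hold for every data set.

\begin{lemma}\label{lem:factor}
(i) We have $\ell\le L$ everywhere, and $\ell=L+M$ wherever $\pi_K>0$.

(ii) If $\pi_0,\dots,\pi_K>0$ and $\nabla L(\theta)=0$, then $\bar g(\theta)=0$ and $\ell(\theta)=L(\theta)$, and the unique maximizing masses in \eqref{eq:el} are $p_i=1/\{NA(x_i;\theta)\}$.
\end{lemma}

\begin{lemma}\label{lem:quad}
If $\hat V$ is nonsingular and $\nu=\hat V^{-1}\bar g$ satisfies $\|\nu\|\le1/8$, then
\[
M=-\tfrac N2\,\bar g^\T\hat V^{-1}\bar g+O(N\|\nu\|^3),
\]
with an absolute implied constant.
\end{lemma}

Lemma~\ref{lem:quad} is the familiar quadratic approximation to the EL for a mean \citep{owen}. Since $g$ is bounded, it follows from two explicit bounds.

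\subsection{Asymptotic Properties}

Let $P$ be the law of a pair $(Z,X)$ such that $P(Z=s)=c_s$ and, given $Z=s$, $X$ has density $w_s^of_0$. We write $Pf$ for the expectation of $f(Z,X)$. With all functions evaluated at $\theta^o$, put
\[
u=\nabla\log\rho_Z(X),\qquad J=P(uu^\T),\qquad D=P(\partial g/\partial\theta^\T),\qquad V=P(gg^\T).
\]
\citet{liu} express their result through matrices $W_{ij}$ and $W_*$, reproduced in the Appendix. The next lemma gives $W_*$ a simple form and shows that it is a variance.

\begin{lemma}\label{lem:info}
Suppose that Assumptions~\ref{a1}--\ref{a2} and Conditions C1 and C3 hold, and that $W_{33}$ is nonsingular. Then:
\begin{enumerate}
\item[\rm(i)] $V$ is positive definite and $W_*=J+D^\T V^{-1}D$;
\item[\rm(ii)] $\psi=u-D^\T V^{-1}g$ has mean zero in each sample, and $P(\psi\psi^\T)=W_*$;
\item[\rm(iii)] $W_*$ is nonsingular if and only if $J$ is.
\end{enumerate}
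\end{lemma}

\begin{theorem}[\citealp{liu}]\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a2} and Conditions C1--C3 hold. There is a closed ball $U\subset\Theta$ centered at $\theta^o$, not depending on $N$, such that the maximizers $\hat\theta$ and $\hat\theta_k$ over $U$ exist with probability tending to one, and for $k=0,\dots,K$:
\begin{enumerate}
\item[\rm(i)] $\sqrt N(\hat\theta-\theta^o)\dto N(0,\Sigma)$ with $\Sigma=W_*^{-1}$;
\item[\rm(ii)] $R_{N,k}(\pi_k^o)\dto\chi_1^2$;
\item[\rm(iii)] $\sqrt N(\hat F_k-F_k)$ has a centered Gaussian weak limit in the supremum norm.
\end{enumerate}
\end{theorem}

Consistent maximizers over $\Theta$ lie in $U$ with probability tending to one, so the theorem applies to them as well. To establish their consistency we use two conditions, in which identities between functions are understood $F_0$-almost everywhere.
\begin{itemize}
\item[G1.] No $\theta\ne\theta^o$ in the closure of $\Theta$ has $w_s(\cdot\,;\theta)=w_s^o$ for all $s$.
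\item[G2.] Either $\Theta$ is bounded, or $S_0^o,\dots,S_K^o$ are linearly independent on $\{x:v^\T\phi_e(x)\ne0\}$ for every $v\ne0$.
\end{itemize}
Condition G1 is identifiability, and G2 rules out an equivalent parameter at infinity.

\begin{theorem}\label{thm:global}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[\rm(i)] Under G1 and G2, all conclusions of Theorem~\ref{thm:main} hold for the maximizers over $\Theta$.
\item[\rm(ii)] G1 and G2 both hold if the support of $\phi(X)$ has positive Lebesgue measure. G2 also holds if the law of $\phi(X)$ gives no mass to any affine hyperplane.
\end{enumerate}
\end{theorem}

Thus nothing need be added to the original hypotheses when $\phi(X)$ has a Lebesgue density, as in the normal simulation design of \citet{liu}.

\section{Discussion}\label{sec:disc}

The proof rests on the fact that $w_1,\dots,w_K$ can be rescaled separately without leaving the model. This makes $\bar g=0$ a consequence of the conditional score equations. Fixing $\pi_k$ removes some of this freedom, which is why the likelihood ratio requires Lemma~\ref{lem:quad} while the other two limits do not. We do not claim that G2 is necessary. When it fails, our results cover the maximizers over $U$, and global maximizers only if they are consistent.

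\section*{Appendix: Form of $\Sigma$ and Regularity Conditions}

Let $S=(S_1,\dots,S_K)^\T$, $Q=(S_1-1,\dots,S_K-1)^\T$ and $B=w_K=1+\pi^\T Q$. Let $\lambda_k^o=c_k+c\pi_k^o$ for $1\le k<K$ and $\lambda_K^o=c\pi_K^o$, so that $A^o=1+\lambda^{o\T}Q^o$. In the following formulas everything is evaluated at the true values, and $\odot$ and $\otimes$ are the entrywise and Kronecker products. Put
\[
a=(\lambda\odot S)\otimes\phi_e,\qquad b=(\pi\odot S)\otimes\phi_e,\qquad C=\diag(S)\otimes\phi_e .
\]
The symmetric block matrix $W=(W_{ij})$ of \citet{liu} is given by
\begin{gather*}
W_{11}=\e_0\big[aa^\T/A-c\,bb^\T/B-\diag\{(\lambda-c\pi)\odot S\}\otimes\phi_e\phi_e^\T\big],\\
W_{12}=c\,\e_0(C-bQ^\T/B),\qquad W_{13}=\e_0(aQ^\T/A-C),\\
W_{22}=-c\,\e_0(QQ^\T/B),\qquad W_{23}=0,\qquad W_{33}=\e_0(QQ^\T/A).
\end{gather*}
They define $\Sigma=W_*^{-1}$, where
\[
W_*=-\begin{pmatrix}W_{11}-W_{13}W_{33}^{-1}W_{31}&W_{12}\\ W_{21}&W_{22}\end{pmatrix},
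\]
and impose three conditions.
\begin{itemize}
\item[C1.] For $k=1,\dots,K$, $\e_0\exp(\beta^\T\phi)<\infty$ for all $\beta$ near $\beta_k^o$.
\item[C2.] $W_*$ is invertible. (Its definition presupposes that $W_{33}$ is invertible.)
\item[C3.] $\Theta$ contains a neighborhood of $\theta^o$. (In particular $\pi_0^o,\dots,\pi_K^o>0$.)
\end{itemize}

\section*{Supplementary Material: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Preliminaries}\label{s:prelim}

Write $\PN f=N^{-1}\sum_if(z_i,x_i)$ and $\GN=\sqrt N(\PN-P)$. Then $\GN=\sum_s\sqrt{c_s}\,\mathbb G_{N,s}$, where the $\mathbb G_{N,s}$ are the independent empirical processes of the $K+1$ samples. Limit theorems for i.i.d.\ data can therefore be applied one sample at a time. Besides the central limit theorem, Theorem~\ref{thm:main} uses two textbook facts.
\begin{itemize}
\item[F1.] Functions that depend continuously on a parameter in a compact set, and have an integrable envelope, obey the uniform law of large numbers \citep[Example~19.8]{vdv}.
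\item[F2.] Let $I_t(x)=I(x\le t)$. For a fixed square-integrable $f$, the class $\{fI_t\}_t$ is Donsker, and hence Glivenko--Cantelli \citep[Theorems~2.5.2 and 2.6.7 and Lemma~2.6.18]{vw96}.
\end{itemize}

Let $U\subset\Theta$ be a closed ball centered at $\theta^o$ on which every $\pi_k$ is positive. Each of $S_k$, $w_s$ and $A$ is a sum of terms $\exp(\gamma_j^\T\phi_e)$ whose coefficients are affine in $\pi$ and positive on $U$. Its logarithm therefore has gradient $O(\|\phi_e\|)$ and Hessian $O(\|\phi_e\|^2)$, uniformly in $x$ and $\theta\in U$. The same derivative bounds follow for $\log\rho_s$, and for the bounded functions $\rho_s$ and $S_k/A$. Also $P\|\phi_e\|^2<\infty$, by Assumption~\ref{a2}(iii) for $F_0$ and by C1 for $F_1,\dots,F_K$. So F1 applies to all these derivatives, which justifies the Taylor expansions below.

\subsection{Proof of Lemma~\ref{lem:factor}}

(i) Put $r_i=p_iA(x_i)$. The objective in \eqref{eq:el} becomes $L(\theta)+\sum_i\log(Nr_i)$. The constraints imply $\sum_ip_iw_s(x_i)=1$ for $s=0,\dots,K$, and are equivalent to these equations when $\pi_K>0$. The equations read $\sum_ir_i\rho_s(x_i)=c_s$, that is, $\sum_ir_i=1$ and $\sum_ir_ig(x_i)=0$. By the arithmetic--geometric mean inequality, $\sum_i\log(Nr_i)\le0$, with equality only when every $r_i=1/N$.

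(ii) For small $t_1,\dots,t_K$ and $t_0=0$, define $\theta(t)$ by keeping the $\beta_k$ fixed and setting
\begin{align*}
\pi_k(t)&=\pi_ke^{t_K-t_k},&\alpha_k(t)&=\alpha_k+t_k\qquad(0\le k<K),\\
\pi_K(t)&=1-\textstyle\sum_{k<K}\pi_k(t),&\alpha_K(t)&=\alpha_K+t_K+\log\{\pi_K/\pi_K(t)\}.
\end{align*}
This multiplies each $w_s$ by $e^{t_s}$. Hence, for $s=1,\dots,K$,
\[
0=\frac{\partial L\{\theta(t)\}}{\partial t_s}\Big|_{t=0}=Nc_s-\sum_i\rho_s(x_i;\theta).
\]
So $\bar g(\theta)=0$, the weights $r_i=1/N$ are feasible, and the equality case in (i) gives the rest. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}

Write $g_i=g(x_i)$. The Euclidean likelihood weights $r_i=\{1-\nu^\T(g_i-\bar g)\}/N$ \citep{owen} are positive, sum to one, and satisfy $\sum_ir_ig_i=\bar g-\hat V\nu=0$. They give a lower bound for $M$. Conversely, every feasible $r$ satisfies $\sum_ir_i(1+\nu^\T g_i)=1$, so the arithmetic--geometric mean inequality gives an upper bound. Together,
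\[
\sum_i\log\{1-\nu^\T(g_i-\bar g)\}\ \le\ M\ \le\ -\sum_i\log(1+\nu^\T g_i).
\]
Use $\log(1+y)=y-y^2/2+O(|y|^3)$ for $|y|\le1/2$, and note that $\nu^\T\bar g=\nu^\T\hat V\nu\le4\|\nu\|^2$. Both bounds equal $-\frac N2\nu^\T\hat V\nu+O(N\|\nu\|^3)$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

Under $P$, $X$ has density $A^of_0$ and $P(Z=s\mid X)=\rho_s^o(X)$. Differentiating $\sum_s\rho_s=1$ once and twice gives, at $\theta^o$,
\begin{equation}\label{eq:bartlett}
\e(u\mid X)=0,\qquad P\nabla^2\log\rho_Z=-J .
\end{equation}

(i) We compute one expected Hessian in two coordinate systems. Let $\tilde A=1+\lambda^\T Q$ and $\kappa(\gamma,\pi,\lambda)=\log(c_Zw_Z)-\log\tilde A$. Since $\log w_s$ is linear in $\gamma$ for $s<K$, at $(\theta^o,\lambda^o)$ we have
\[
P\nabla^2\kappa=\e_0\big[c\nabla^2B-\nabla^2\tilde A-c\,\nabla B\nabla B^\T/B+\nabla\tilde A\nabla\tilde A^\T/A\big]=W.
\]
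The last equality is read off from $\nabla B=(b^\T,Q^\T,0)^\T$ and $\nabla\tilde A=(a^\T,0,Q^\T)^\T$.

Let $\mathbf c=(c_1,\dots,c_K)^\T$ and $\Omega=\diag(\mathbf c)-\mathbf c\mathbf c^\T$, and let $\Pi$ be the $K\times K$ identity matrix with its last column replaced by $\pi$. These two matrices are invertible because $c_0>0$ and $\pi_K>0$. The definitions give $A=1+\mathbf c^\T\Pi^\T Q$ and $Ag=\Omega\Pi^\T Q$. Hence the substitution $\lambda=\Pi(\mathbf c+\Omega\nu)$ turns $\tilde A$ into $A(1+\nu^\T g)$, and
\[
\kappa=\log\rho_Z-\log(1+\nu^\T g).
\]
The true values correspond to $(\theta,\nu)=(\theta^o,0)$. There $P(\partial\kappa/\partial\lambda)=-\e_0Q^o=0$, so the chain rule and \eqref{eq:bartlett} give
\[
T^\T WT=\begin{pmatrix}-J&-D^\T\\-D&V\end{pmatrix},\qquad
T=\frac{\partial(\theta,\lambda)}{\partial(\theta,\nu)}=\begin{pmatrix}I&0\\ \ast&\Pi\Omega\end{pmatrix}.
\]
Thus $V$ is congruent to $W_{33}$ and is positive definite. A transformation of this triangular form preserves the Schur complement of the lower right block, since that complement is obtained by minimizing the quadratic form over the last $K$ coordinates. Therefore $-W_*=-J-D^\T V^{-1}D$.

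(ii) Let $\xi=\{I(Z=s)-c_s\}_{s=1}^K$. Then $\e(\xi\mid X)=g$ and $\e(\xi u^\T\mid X)=\partial g/\partial\theta^\T$, so
\[
Pg=0,\qquad P(\xi g^\T)=V,\qquad P(\xi u^\T)=D .
\]
It follows that $P\psi=0$ and $P(\xi\psi^\T)=D-VV^{-1}D=0$. These equations say that $\e(\psi\mid Z=s)=0$ for every $s$. By \eqref{eq:bartlett}, $u$ is orthogonal to $g$, so $P(\psi\psi^\T)=J+D^\T V^{-1}D$.

(iii) If $Jv=0$, then $u^\T v=0$ almost surely, so $Dv=P(\xi u^\T v)=0$ and $W_*v=0$. The converse follows from $W_*\succeq J\succeq0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\emph{Locating the MELE.} By C2 and Lemma~\ref{lem:info}(iii), $J$ is positive definite. By \eqref{eq:bartlett} and F1, we can shrink $U$ and choose $\epsilon>0$ so that, with probability tending to one, $\nabla^2L\preceq-2\epsilon NI$ throughout $U$. The maximizer $\tilde\theta$ of $L$ over $U$ then satisfies
\[
0\le L(\tilde\theta)-L(\theta^o)\le N\|\PN u\|\,\|\tilde\theta-\theta^o\|-\epsilon N\|\tilde\theta-\theta^o\|^2 .
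\]
As $Pu=0$, this gives $\tilde\theta-\theta^o=O_p(N^{-1/2})$. So with probability tending to one $\tilde\theta$ is interior to $U$ and $\nabla L(\tilde\theta)=0$. We work on this event. By Lemma~\ref{lem:factor},
\begin{equation}\label{eq:key}
\ell(\tilde\theta)-\ell(\theta)\ \ge\ L(\tilde\theta)-L(\theta)\ \ge\ \epsilon N\|\theta-\tilde\theta\|^2,\qquad\theta\in U .
\end{equation}
Hence $\hat\theta=\tilde\theta$, and
\begin{equation}\label{eq:ee}
\nabla L(\hat\theta)=0,\qquad\bar g(\hat\theta)=0,\qquad\hat p_i=1/\{NA(x_i;\hat\theta)\}.
\end{equation}

\noindent\emph{Part (i).} Let $\hat h=\sqrt N(\hat\theta-\theta^o)$. Expanding the first two equations in \eqref{eq:ee} about $\theta^o$ gives
\[
J\hat h=\GN u+o_p(1),\qquad D\hat h=-\GN g^o+o_p(1).
\]
Add $D^\T V^{-1}$ times the second to the first. By Lemma~\ref{lem:info} and the central limit theorem,
\begin{equation}\label{eq:lin}
W_*\hat h=\GN\psi+o_p(1)\dto N(0,W_*),
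\end{equation}
which proves (i).

\medskip
\noindent\emph{Part (ii).} Let $\theta=\theta^o+h/\sqrt N$, where $h=O_p(1)$ may be random. Expanding about $\hat\theta$ and using \eqref{eq:ee},
\[
2\{L(\hat\theta)-L(\theta)\}=(h-\hat h)^\T J(h-\hat h)+o_p(1),\qquad
\sqrt N\,\bar g(\theta)=D(h-\hat h)+o_p(1).
\]
Also $\hat V(\theta)=V+o_p(1)$ by F1. Lemmas~\ref{lem:factor}--\ref{lem:info} now yield
\begin{equation}\label{eq:quad}
2\{\ell(\hat\theta)-\ell(\theta)\}=(h-\hat h)^\T W_*(h-\hat h)+o_p(1).
\end{equation}
Taking $h=0$ shows that $\ell(\hat\theta)-\ell(\theta^o)=O_p(1)$. The maximizer $\hat\theta_k$ exists, because the objective in \eqref{eq:el} is upper semicontinuous on the compact set of feasible pairs $(\theta,p)$ with $\theta\in U$ and $\pi_k=\pi_k^o$. Since $\ell(\hat\theta_k)\ge\ell(\theta^o)$, inequality \eqref{eq:key} gives $\hat\theta_k-\hat\theta=O_p(N^{-1/2})$.

For each $k$, including $k=0$, the restriction $\pi_k=\pi_k^o$ has the form $d^\T h=0$ for a fixed $d\ne0$. Apply \eqref{eq:quad} at $\hat\theta_k$ for a lower bound, and at the minimizer of the quadratic form on this hyperplane for an upper bound. We obtain
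\[
R_{N,k}(\pi_k^o)=\min_{d^\T h=0}(h-\hat h)^\T W_*(h-\hat h)+o_p(1)=\frac{(d^\T\hat h)^2}{d^\T\Sigma d}+o_p(1)\dto\chi_1^2 .
\]

\noindent\emph{Part (iii).} Let $\omega=S_k/A$. Then $F_k(t)=P(\omega^oI_t)$, and $\hat F_k(t)=\PN\{\omega(\cdot\,;\hat\theta)I_t\}$ by \eqref{eq:ee}. The derivative bounds of Section~\ref{s:prelim}, followed by F2 and \eqref{eq:lin}, give uniformly in $t$
\begin{align*}
\sqrt N\{\hat F_k(t)-F_k(t)\}&=\GN(\omega^oI_t)+\{\PN(I_t\nabla\omega^o)\}^\T\hat h+O_p(N^{-1/2})\\
&=\GN(\omega^oI_t)+\{P(I_t\nabla\omega^o)\}^\T\Sigma\,\GN\psi+o_p(1).
\end{align*}
The functions $\omega^oI_t$ and the finitely many coordinates of $\psi$ form a Donsker class in each sample. So $\GN$ converges weakly on this class to a centered Gaussian process. The leading terms above are a fixed bounded linear image of $\GN$, and (iii) follows. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

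(i) We use the standard Hellinger argument \citep{vdg} and two further facts.
\begin{itemize}
\item[F3.] A fixed bounded monotone function, composed with the members of a finite-dimensional space of measurable functions, gives a Glivenko--Cantelli class \citep[Lemmas~2.6.15 and 2.6.18 and Theorems~2.4.3 and 2.6.7]{vw96}.
\item[F4.] If $\mathcal F_1,\dots,\mathcal F_j$ are Glivenko--Cantelli and $\varphi:\R^j\to\R$ is continuous, then $\varphi(\mathcal F_1,\dots,\mathcal F_j)$ is Glivenko--Cantelli provided it has an integrable envelope \citep{vw00}.
\end{itemize}
For $s<K$, we can write $\rho_s=1/(1+y_0+\dots+y_K)$, where each $y_k$ is zero or has the form $\exp(v^\T\phi_e)$. This is a function of the variables $1/(1+y_k)$ that extends continuously to $[0,1]^{K+1}$, and hence to $\R^{K+1}$. Also $\rho_K=1-\sum_{s<K}\rho_s$. By F3 and F4, the class $\{(\rho_Z/\rho_Z^o)^{1/2}:\theta\in\Theta\}$ is Glivenko--Cantelli in each sample. Its envelope $(\rho_Z^o)^{-1/2}$ is integrable because $P(1/\rho_Z^o)=K+1$.

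By \eqref{eq:quad}, $\ell(\theta^o)=L(\tilde\theta)-O_p(1)\ge L(\theta^o)-O_p(1)$. Together with $\ell\le L$ and $\log y\le2(\sqrt y-1)$, this gives, uniformly on $\Theta$,
\[
N^{-1}\{\ell(\theta)-\ell(\theta^o)\}\le2\,\PN\{(\rho_Z/\rho_Z^o)^{1/2}-1\}+o_p(1)=-H(\theta)+o_p(1),
\]
where $H(\theta)=P\sum_s(\sqrt{\rho_s}-\sqrt{\rho_s^o})^2$. It suffices to prove $\inf_{\Theta\setminus U}H>0$. For then, with probability tending to one, $\ell<\ell(\theta^o)$ off $U$, and the restricted and unrestricted maximizers over $\Theta$ are those over $U$.

Suppose that $\theta^{(j)}\in\Theta\setminus U$ and $H(\theta^{(j)})\to0$. Along a subsequence, $\pi^{(j)}\to\pi'$ and $\rho_s^{(j)}\to\rho_s^o$ outside an $F_0$-null set, which we discard. Since $w_s=c_0\rho_s/(c_s\rho_0)$, we have $w_s^{(j)}\to w_s^o$. If a further subsequence of $\theta^{(j)}$ converges, its limit contradicts G1. This settles the case of bounded $\Theta$.

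In the other case of G2, we use the fact that vectors $v_j$ converge if $v_j^\T\phi_e(x)$ converges at points $x$ whose values $\phi_e(x)$ span $\R^{q+1}$. By Assumption~\ref{a2}(iii), $\gamma_k^{(j)}\to\gamma_k^o$ for $k<K$. Convergence of $w_K^{(j)}$ then gives
\[
\pi_K^{(j)}S_K^{(j)}\to\eta:=\pi_K^oS_K^o+\sum_{k<K}(\pi_k^o-\pi_k')S_k^o,\qquad\eta\ge0 .
\]
The values of $\phi_e$ on $\{\eta>0\}$ span $\R^{q+1}$, since otherwise $\eta$ would vanish on a set $\{v^\T\phi_e\ne0\}$ with $v\ne0$, contrary to G2. Also $\pi_K'=\e_0\eta$, which is positive by G2. Thus $\gamma_K^{(j)\T}\phi_e\to\log(\eta/\pi_K')$ on $\{\eta>0\}$. So $\gamma_K^{(j)}$ converges, and G1 is again contradicted.

(ii) Suppose that the support of $\phi(X)$ has positive Lebesgue measure. A real-analytic function of $\phi$ that vanishes almost surely vanishes on the support, and hence on $\R^q$. On $\R^q$, exponentials with distinct slopes are linearly independent. Applying these facts to $(v^\T\phi_e)\sum_kd_kS_k^o$ and using Assumption~\ref{a2}(i) gives G2.

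For G1, suppose that $w_s=w_s^o$ for all $s$. Then $\gamma_k=\gamma_k^o$ for $k<K$, and
\[
\sum_{k<K}(\pi_k-\pi_k^o)S_k^o+\pi_KS_K-\pi_K^oS_K^o=0 .
\]
The last term can cancel only if $\beta_K=\beta_K^o$. Linear independence then gives $\pi_k=\pi_k^o$ for $k<K$, whence $\pi_K=\pi_K^o$ and $\alpha_K=\alpha_K^o$.

Finally, if hyperplanes have no mass, G2 asks only for linear independence of $S_0^o,\dots,S_K^o$. Taking expectations in $\sum_kd_kS_k^o=0$ gives $\sum_kd_k=0$, so $\sum_{k\ge1}d_kQ_k^o=0$. As $W_{33}$ is nonsingular, every $d_k$ is zero. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

In both cases the training density is $1$ and the test density is $3/4+x/2$. The DRM holds with $\beta_1=(1,0)^\T$ and $\beta_1=(0,1)^\T$, respectively. The functions $1$, $\log x$ and $\log(1+x)$ are square integrable and linearly independent, and $\int_0^1x^{b_1}(1+x)^{b_2}dx<\infty$ for $b_1>-1$. This gives Assumption~\ref{a2} and C1, and C3 is clear.

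We have $W_{33}>0$ because $S_1\ne1$. By Lemma~\ref{lem:info}(iii), C2 reduces to the nonsingularity of $J$. If $Jv=0$, then $v^\T\nabla\log(\rho_1/\rho_0)=0$, so $v^\T\nabla w_1=0$ almost everywhere. Now $\nabla w_1/S_1=(\pi_1\phi_e^\T,\,1-1/S_1)^\T$, and $1/S_1$ is a multiple of $1/x$ or of $1/(1+x)$. These four coordinates are linearly independent, as is seen by differentiating in $x$ and comparing partial fractions. Hence $v=0$. \qed

\end{document}
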